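# Classifying exact arities and exact monad transformers for higher-order typed syntax

Claude

*Autonomous unpublished manuscript*

**Abstract.** Initial Semantics describes a constructor with variable binding by its *arity*, a rule which assigns a module to every monad. Many arities are known, together with conditions under which they generate a syntax. We prove classification theorems, for monads with a rank on sets typed over an arbitrary nonempty set $T$.

An arity preserves connected limits and surjections of monads if and only if it is a sum of products of arities of the form $R(A\cdot V+B)_t$, and this decomposition is unique. Thus each argument of such a constructor is a term in some number of copies of the ambient context $V$, extended by bound variables $B$. As a consequence, the simply-typed binding signatures of Ahrens and Zsidó are characterized by three axioms which do not mention binding.

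Without the hypothesis on surjections, we show that an arity corepresented by monads is such a product cut down by equations, on all contexts that contain a variable of each type.

We also classify the functors between categories of typed monads which are *exact*, i.e. which preserve limits and surjections. They correspond to small categories with labelled objects and a presheaf. For monads on sets they are the update transformers of small categories, combined with exceptions.

## 1 Introduction

Ahrens and Zsidó [AZ] associate to each simply-typed binding signature a category of representations in monads, and prove that the syntax is its initial object. Their signatures are given concretely: a constructor has a list of arguments, and each argument binds a list of variables. The way in which substitution passes under a binder is prescribed as well.

Hirschowitz and Maggesi [HM2] later proposed an abstract definition. An arity is any functorial assignment of a module to each monad. This definition mentions neither arguments nor bound variables, and it allows substitution to act in any lawful way.

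This paper determines how far apart the two definitions are. We show that arguments, bound variables and the action of substitution can all be *recovered* from preservation properties of an abstract arity.

### 1.1 Arities, Categorically

For first-order syntax the answer is classical. A functor $\mathsf{Set}\to\mathsf{Set}$ preserves connected limits exactly when it has the form $X\mapsto\coprod_o X^{I_o}$, that is, when it comes from a possibly infinitary signature [CJ].

With binding, the set $X$ is replaced by a monad $R$, where $R(V)$ is thought of as the terms with free variables in $V$. In the untyped case the following are possible arguments of a constructor.

* $R(V+1)$ is the argument of an abstraction. Substitution leaves the additional variable alone.
* $R(\emptyset)$ is a closed argument, as in the necessitation rule of modal logic. Substitution does not enter it.
* $R(V+V)$ is a term in which each occurrence of a free variable has one of two colours. Substitution passes the colour of an occurrence on to the variables of the term that replaces it.

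Only the first occurs in binding signatures. All three have the form $R(A\times V+B)$. One might expect further examples, in which the number of arguments grows with $V$, or in which substitution nests one argument inside another. Our main theorem excludes these for arities preserving connected limits and surjections.

### 1.2 Overview of the paper

All monads are assumed to have a rank (Def. 2.1), as the syntaxes of [AZ] do. We use classical set theory with choice. The results are the following.

1. The arities preserving connected limits and surjections are the sums of products of the arities $R(A\cdot V+B)_t$ (Thm. 4.6). No accessibility, strength or presentation of the arity is assumed.
2. Binding signatures are exactly the signatures which preserve connected limits, are *local* and are *finitary* (Thm. 4.7).
3. Arities corepresented by arbitrary monads are, on contexts with a variable of each type, products as in (1) with equational side conditions (Thm. 6.1).
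4. The functors between categories of typed monads which preserve limits and surjections correspond to labelled small categories with a presheaf (Thm. 7.2).

Results (1) and (4) are companions. In [AZ], context extension yields both a derived module and a derived monad, and we determine all exact constructions of either kind. The method is to apply the laws of substitution to a *generic* substitution, made of fresh operation symbols, and to compare the resulting terms.

### 1.3 Related Work

**Initial semantics.** Binding signatures were given initial semantics by Fiore, Plotkin and Turi [FPT], and through modules in [HM1, AZ]. Larger classes with initial models are the signatures with strength [MU, HM2] and the presentable signatures [AHLM]. Ahrens, Lafont and Lamiaux [ALL] describe derivation as an exponential in the category of signatures. These works construct signatures; to our knowledge none derives the shape of a signature from preservation properties. Lamiaux, Lafont, Salou and Ahrens [LLSA] show that not every signature comes from a strength. Those of Thm. 4.6 all do (Rem. 4.8).

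**Monad transformers.** The reader, writer, state and exception transformers go back to Moggi [Mo] and to functional programming practice; see also [HPP]. It is folklore that functors $A\times(-)+B$ can be moved across any pointed functor. Ahman and Uustalu associate update monads to directed containers [AU1] and identify directed containers with small categories [AU2]. The construction in Def. 7.1 is a typed transformer version of theirs, with exceptions added. Our contribution is the converse.

**Representable functors.** Reading a coassociative law through normal forms in a coproduct is the method of Kan [Ka] for groups, developed for rings and other algebras by Bergman and Hausknecht [BH]. We apply it to monads. Lemma 2.5 is a tree version of the known description of retracts of free monoids [He].

### Synopsis

Sections 2 and 3 treat free monads and set-valued exact functors. Section 4 introduces arities and states the main theorem, which is proved in Section 5. Section 6 drops the hypothesis on surjections. Section 7 classifies exact constructions on monads; its proofs depend only on Sections 2 and 3.

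## 2 Preliminaries

### 2.1 Typed sets & monads

Fix a nonempty set $T$. A *typed set* is an object $V$ of $[T,\mathsf{Set}]$, viewed as a set whose elements have types. It is *full* if every type occurs in it. Maps preserve types, and $W^V$ is the set of maps $V\to W$.

For a set $A$, the typed set $A\cdot V$ consists of the pairs $(a,v)$, with the type of $v$. For $a\in A$ we write $\bar a$ for the map $v\mapsto(a,v)$.

Monads on $[T,\mathsf{Set}]$ are Kleisli triples. A substitution $\sigma:V\to R(W)$ sends $x\in R(V)$ to $x[\sigma]$, and $\sigma;\tau$ is the substitution $v\mapsto\sigma(v)[\tau]$. We usually suppress the unit $\eta$, so maps count as substitutions.

**Definition 2.1.** A monad $R$ *has a rank* if there is a cardinal $\kappa$ such that each element of each $R(V)$ comes from $R(V')$ for some $V'\subseteq V$ with $|V'|<\kappa$. These monads form the category $\mathsf{Mon}_T$, or $\mathsf{Mon}$ for short. A *surjection* is a morphism whose components are surjective.

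One can enlarge $V'$ by at most $|T|$ elements so that it becomes a retract of $V$. It follows that submonads inherit a rank, and that a monad has only a set of submonads. The category $\mathsf{Mon}$ is locally small and has small limits, computed pointwise.

An *$R$-module* is a functor from the Kleisli category of $R$ to $\mathsf{Set}$. We write its action as $x\triangleright\sigma$.

**Remark 2.2.** If $V\subseteq W$ and $R(V)$ is full, then $V$ is a retract of $W$ in the Kleisli category. Hence $R(V)\to R(W)$ is injective. Moreover, if a morphism of $R$-modules, or a monad morphism out of $R$, is bijective at $W$, then it is bijective at $V$.

### 2.2 Free monads

**Definition 2.3.** An *alphabet* $G$ is a set of symbols $p$, each with a typed set $N_p$ of inputs and an output type $t_p$. The *free monad* $F(G)$ consists of the well-founded terms: an element of $F(G)(V)$ is a variable, or is $p(u)$ with $u:N_p\to F(G)(V)$.

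A morphism out of $F(G)$ is an interpretation of the symbols:
$$\mathsf{Mon}(F(G),R)\cong\prod_{p\in G}R(N_p)_{t_p}.$$
Every monad in $\mathsf{Mon}$ is the target of a surjection from a free one.

A *generic substitution* $f:X\to Y$ consists of fresh symbols $f_x$, for $x\in X$, where $f_x$ has inputs $Y$ and the type of $x$. It is a substitution $X\to F(G+f)(Y)$.

**Lemma 2.4.** *An isomorphism $\theta:F(G)\to F(G')$ sends each symbol $p$ to a term $q(u)$ with $u:N_q\to N_p$ a bijection, and $p\mapsto q$ is a bijection.*

*Proof.* Both $\theta$ and its inverse $\theta'$ fix variables, so both preserve non-variables. Write $\theta(p)=q(u)$. From $p(\mathrm{id})=\theta'(q)[\theta'u]$ we get $\theta'(q)=p(v)$ for a map $v:N_p\to N_q$ with $u(v(j))=j$ for all $j$. Applying $\theta$ gives $q(\mathrm{id})=q(u)[v]$. So $u$ takes variables as values and is inverse to $v$. Also $\theta'$ sends $q$ back to $p$. ∎

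**Lemma 2.5.** *A retract of $F(G)$ is free on an alphabet obtained from $G$ by deleting symbols and inputs.*

*Proof.* Let $e$ be an idempotent endomorphism of $F(G)$, let $P$ be the submonad of fixed terms, and put $w_p=e(p(\mathrm{id}))$.

Walk down a term $x$ from its root as follows: at a symbol $p$ for which $w_p$ is a variable $j$, pass to the child $j$; otherwise stop. The walk stops at a subterm $x_0$ with $e(x_0)=e(x)$. If $x_0=p(u)$, call $p$ the *head* of $x$. Substitution preserves heads.

A fixed non-variable term $x$ has a head $p$, and $x=e(x_0)=w_p[eu]$. The term $w_p$ is itself fixed and not a variable. So it has a head, which must be $p$.

Let $G'$ consist of the symbols $p$ such that $w_p$ has head $p$, with the variables occurring in $w_p$ as inputs. Consider the morphism $F(G')\to P$ given by $p\mapsto w_p$. It is surjective by induction, since in $x=w_p[eu]$ the substituted terms are fixed proper subterms of $x$. It is injective by induction, since $w_p[v]$ has head $p$ and determines $v$ on the variables of $w_p$. ∎

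## 3 Exact Functors

**Definition 3.1.** A functor from $\mathsf{Mon}_T$ to $\mathsf{Set}$, or to some $\mathsf{Mon}_{T'}$, is *exact* if it preserves small limits and surjections.

**Proposition 3.2.** *A functor $H:\mathsf{Mon}\to\mathsf{Set}$ is exact if and only if $H\cong\mathsf{Mon}(F(G),-)$ for some alphabet $G$.*

*Proof.* A product of evaluation functors is exact. For the converse, let $C$ be the free monad with countably many symbols for each finite list of input types and each output type.

The morphisms $F(G)\to C$ are jointly injective, for every $G$. Indeed, two distinct terms agree along some finite path and have different labels at its end. Send the finitely many symbols met on this path, end labels included, to distinct symbols of $C$, keeping only the inputs that the path uses. Send all other symbols to constants. The two images are distinct.

Let $H$ be exact. For $x\in H(R)$ there is a least submonad $R_x$ with $x\in H(R_x)$, because $H$ preserves intersections. Two morphisms out of $R_x$ which agree on $x$ are equal, because $H$ preserves equalizers.

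Put $I=H(C)$, let $\xi\in H(C^I)=I^I$ be the identity family, and let $P=(C^I)_\xi$. We claim that $(P,\xi)$ represents $H$. Given $x\in H(R)$, at most one morphism $P\to R$ sends $\xi$ to $x$. To find one, choose a surjection $F\to R$ with $F$ free, lift $x$ to $y\in H(F)$, and put $M=(F\times P)_{(y,\xi)}$.

For $\varphi:F\to C$ let $i=H(\varphi)(y)$. The morphisms $\varphi\,\mathrm{pr}_F$ and $\mathrm{pr}_i\,\mathrm{pr}_P$ agree on $(y,\xi)$, hence on $M$. Since the $\varphi$ are jointly injective, $\mathrm{pr}_P:M\to P$ is injective. By minimality of $P$ it is invertible. The composite $P\cong M\to F\to R$ sends $\xi$ to $x$, which proves the claim.

As $H$ preserves surjections, a surjection from a free monad onto $P$ splits. So $P$ is free by Lemma 2.5. ∎

An element $x\in H(R)$ thus has *coordinates* $p(x)\in R(N_p)_{t_p}$, one for each $p\in G$. The *generic element* of $H(F(G))$ is the one whose coordinates are the symbols themselves.

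**Lemma 3.3.** *A natural transformation between exact functors $\mathsf{Mon}\to\mathsf{Set}$ is invertible if it is bijective at every $R$ with $R(\emptyset)$ full.*

*Proof.* Let $K$ consist of one constant of each type. Then $F(G)$ is the equalizer of the two inclusions $F(G+K)\rightrightarrows F(G+K+K)$. So the transformation is bijective at all free monads. By Prop. 3.2 and the Yoneda lemma in the category of free monads, it is induced by an isomorphism. ∎

## 4 Arities & Signatures

### 4.1 Arities

The following is the typed form of the definition in [HM2, AHLM].

**Definition 4.1.** An *arity* $\Sigma$ assigns an $R$-module $\Sigma(R)$ to each $R\in\mathsf{Mon}$. To each $\varphi:R\to S$ it assigns, functorially, maps $\Sigma(\varphi):\Sigma(R)(V)\to\Sigma(S)(V)$ such that
$$\Sigma(\varphi)(x\triangleright\sigma)=\Sigma(\varphi)(x)\triangleright\varphi\sigma .$$
A *morphism of arities* is a family of module morphisms, natural in $R$.

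A *signature* is a family of arities $(\Sigma_t)_{t\in T}$. A *representation* of it is a monad $R$ with module morphisms $\Sigma_t(R)\to R(-)_t$.

Sums and limits of arities are formed pointwise. We say that $\Sigma$ is exact, or preserves connected limits or surjections, if every functor $\Sigma(-)(V):\mathsf{Mon}\to\mathsf{Set}$ does. These conditions concern one $V$ at a time and say nothing about the action of substitution.

**Definition 4.2.** For a set $A$, a typed set $B$ and a type $t$, the *elementary arity* $\Theta^{A,B}_t$ is given by
$$\Theta^{A,B}_t(R)(V)=R(A\cdot V+B)_t,\qquad x\triangleright\sigma=x\bigl[(a,v):=\sigma(v)[\bar a],\ b:=b\bigr].$$

**Example 4.3.** Abstraction in the simply-typed lambda calculus has the argument $\Theta^{1,\{*\}}_t$, where $*$ has type $s$, and the output type $s\Rightarrow t$. In general, the signatures of [AZ] are those in which each $\Sigma_t$ is a sum of finite products of arities $\Theta^{1,B}_s$ with $B$ finite. We call them *binding signatures*.

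**Definition 4.4.** Let $\Pi=\prod_{i\in I}\Theta^{A_i,B_i}_{t_i}$. The *meta-terms over $(A,B)$* are defined inductively.

* Each $b\in B$ is a meta-term, with the type of $b$.
* Given $i\in I$, a map $\rho:A_i\to A$, and meta-terms $e_b$ of the type of $b$ for $b\in B_i$, the expression $m_i\langle\rho\rangle(e)$ is a meta-term of type $t_i$.

The value of a meta-term at $x\in\Pi(R)(V)$ is defined by $b(x)=b$ and
$$m_i\langle\rho\rangle(e)(x)=x_i\bigl[(a,v):=(\rho a,v),\ b:=e_b(x)\bigr].$$
By induction, a meta-term of type $t$ defines a morphism $\Pi\to\Theta^{A,B}_t$. When $A$ and all $A_i$ are singletons, these are the usual terms with metavariables [FM].

### 4.2 The main theorem

For a typed set $V$, let $R^V=R(V+-)$ be the derived monad, in which the variables of $V$ have become constants. It comes with a morphism $\iota:R\to R^V$ and a substitution $c=\eta:V\to R^V(\emptyset)$.

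**Definition 4.5.** An arity $\Sigma$ is *local* if all the maps
$$\Sigma(R)(V)\to\Sigma(R^V)(\emptyset),\qquad x\mapsto\Sigma(\iota)(x)\triangleright c,$$
are bijective. It is *finitary* if each element of each $\Sigma(R)(\emptyset)$ lies in the image of $\Sigma(\varphi)$ for some $\varphi:F(G)\to R$, where $G$ is finite and has finite input sets.

Locality says that free variables may be treated as constants.

**Theorem 4.6.** *An arity $\Sigma$ on $\mathsf{Mon}_T$ preserves connected limits and surjections if and only if*
$$\Sigma\cong\coprod_{o\in O}\ \prod_{i\in I_o}\Theta^{A_i,B_i}_{t_i}$$
*for some sets $O$, $I_o$, $A_i$, typed sets $B_i$ and types $t_i$. These data are unique up to bijections. The arity is exact if and only if $O$ is a singleton.*

**Theorem 4.7.** *A signature on $\mathsf{Mon}_T$ is isomorphic to a binding signature if and only if each of its arities preserves connected limits, is local and is finitary.*

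None of the three conditions can be dropped. Unordered pairs of terms fail only the first, $\Theta^{2,\emptyset}_t$ fails only the second, and infinite sequences of terms fail only the third.

**Remark 4.8.** For a pointed endofunctor $Z$ there is a canonical map $A\cdot Z(V)+B\to Z(A\cdot V+B)$. It gives a strength in the sense of [MU], which induces the action of Def. 4.2. Hence every signature whose arities satisfy the conditions of Thm. 4.6 comes from a signature with strength.

## 5 The Classification

The proof has three steps:

* we describe the morphisms between products of elementary arities;
* we extend each coordinate of an exact arity, at one context $Z$, to a morphism of arities;
* we compare the decompositions obtained from different contexts.

Throughout, $Z$ is a nonempty typed set. For an exact arity $\Sigma$, we write $G_X$ for an alphabet representing $\Sigma(-)(X)$ and $\xi_X$ for the generic element.

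### 5.1 Morphisms into elementary arities

**Lemma 5.1.** *(a) For generic $f:X\to Z$, the map $x\mapsto x\triangleright f$ from $F(G)(A\cdot X+B)$ to $F(G+f)(A\cdot Z+B)$ is injective.*

*(b) A morphism $\pi$ from an exact arity to an elementary one is determined by its components at $Z$.*

*Proof.* (a) The variables $(a,x)$ are replaced by the terms $f_x(\bar a)$. These are pairwise distinct and have fresh root symbols.

(b) By the Yoneda lemma, $\pi_X$ is determined by $\pi_X(\xi_X)$. We have $\pi_X(\xi_X)\triangleright f=\pi_Z(\xi_X\triangleright f)$, so (a) applies. ∎

Call a family of maps $\Sigma(R)(Z)\to\Sigma'(R)(Z)$ *linear* if it is natural in $R$ and commutes with all substitutions $Z\to R(Z)$.

**Lemma 5.2.** *Let $\Pi=\prod_i\Theta^{A_i,B_i}_{t_i}$. Every linear family $\Pi(R)(Z)\to\Theta^{A,B}_t(R)(Z)$ is given by a meta-term. In particular, it extends to a morphism of arities.*

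*Proof.* By the Yoneda lemma the family is a term $w$, with variables $A\cdot Z+B$, in symbols $m_i$ with inputs $A_i\cdot Z+B_i$.

For generic $g:Z\to Z$, linearity reads $w^\flat=w^\sharp$. Here $w^\sharp=w[(a,z):=g_z(\bar a)]$. The operation $\flat$ fixes variables and sends $m_i(u)$ to $m_i(u')$, where
$$u'(a,z)=g_z\bigl(z'\mapsto u(a,z')^\flat\bigr),\qquad u'(b)=u(b)^\flat .$$

We show by induction that every $w$ with $w^\flat=w^\sharp$ is given by a meta-term. If $w$ is a variable, it lies in $B$.

Let $w=m_i(u)$, let $a\in A_i$, and choose $z\in Z$. The term $u(a,z)$ contains no $g$, while $u(a,z)^\sharp$ has root $g_z$. So $u(a,z)$ is a variable $(a',z)$. Comparing the children of this $g_z$ gives $u(a,z')=(a',z')$ for all $z'$. Put $\rho(a)=a'$.

For $b\in B_i$ we have $u(b)^\flat=u(b)^\sharp$, so $u(b)$ is given by a meta-term $e_b$. Then $w$ is given by $m_i\langle\rho\rangle(e)$. ∎

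### 5.2 Recovering the bound variables

**Lemma 5.3.** *Let $\Sigma$ be exact and $p\in G_Z$. There are a decomposition $N_p\cong A\cdot Z+B$ and a morphism $\pi:\Sigma\to\Theta^{A,B}_{t_p}$ whose component at $Z$ is the coordinate $p$.*

*Proof.* For any $X$ and generic $f:X\to Z$, put
$$d_X=p(\xi_X\triangleright f)\in F(G_X+f)(N_p).$$
Let $d$ be the term $d_Z$, written with a generic $g:Z\to Z$ in place of $f$. By the unit law of modules, replacing each $g_z(v)$ by $v(z)$ turns $d$ into $p(\mathrm{id})$.

The law $(\xi_X\triangleright f)\triangleright g=\xi_X\triangleright(f;g)$ gives
$$d\,\{q:=q(\xi_X\triangleright f)\}_{q\in G_Z}\;=\;d_X\{f_x(v):=f_x(z\mapsto g_z(v))\},\tag{1}$$
where braces denote replacement of symbols. On the right, the root is not a $g$-symbol, and every child of an $f$-node is a $g$-node.

Hence the root of $d$ is not a $g$-symbol. By the unit law, $d=p(u)$, where each $u(j)$ is the variable $j$ or has a $g$-symbol as root. So the left side of (1) is a substitution instance of $d_X$. The children of the $f$-nodes of $d_X$ become $g$-nodes in this instance. Since $d_X$ contains no $g$, *these children are variables*.

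This holds for $X=Z$ too. So each $u(j)$ is either $j$ or $g_z(\alpha)$ for a map $\alpha:Z\to N_p$, and in the second case $\alpha(z)=j$ by the unit law. In particular $u$ contains no symbol of $G_Z$, and the left side of (1) is $d_X[u]$. Put
$$B=\{j\mid u(j)=j\},\qquad A=\{\alpha:Z\to N_p\mid u(\alpha(z))=g_z(\alpha)\text{ for all }z\}.$$

The term $d_X$ is built by symbols of $G_X$ from variables $j$ and from terms $f_x(\alpha)$. At such a variable, (1) says that $j\in B$. At such a term, it says that $\alpha\in A$.

Taking $X=Z$, every $j\notin B$ equals $\alpha(z)$ for some $\alpha\in A$ and $z\in Z$. The pair $(\alpha,z)$ is unique, since it can be read off from $u(j)$. We may therefore identify $N_p$ with $A\cdot Z+B$. Then $d_X=w_X\triangleright f$ for some $w_X\in F(G_X)(A\cdot X+B)$.

Let $\pi_X$ be the natural family with $\pi_X(\xi_X)=w_X$. By naturality,
$$p(x\triangleright\sigma)=\pi_X(x)\triangleright\sigma\qquad\text{for all }x\in\Sigma(R)(X),\ \sigma:X\to R(Z).$$
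Taking $\sigma=\eta$ gives $\pi_Z=p$. For generic $f:X\to Y$ and $g:Y\to Z$ we obtain
$$\pi_Y(\xi_X\triangleright f)\triangleright g=p(\xi_X\triangleright(f;g))=(\pi_X(\xi_X)\triangleright f)\triangleright g .$$
Cancel $g$ by Lemma 5.1(a). Thus $\pi$ commutes with substitution in the generic case, and hence in all cases. ∎

### 5.3 Proof of Theorem 4.6

*Exact arities.* Let $\Sigma$ be exact. For each nonempty $Z$, Lemma 5.3 gives a morphism $\Phi^Z:\Sigma\to\Pi^Z$ into a product of elementary arities, bijective at $Z$.

Let $W$ be nonempty too. The family $\Phi^W_Z(\Phi^Z_Z)^{-1}$ is linear, so by Lemma 5.2 it extends to $\psi:\Pi^Z\to\Pi^W$. By Lemma 5.1(b), $\psi\Phi^Z=\Phi^W$. Symmetrically there is $\psi'$ with $\psi'\Phi^W=\Phi^Z$.

Now $\psi'\psi$ is the identity at $Z$, and $\psi\psi'$ is the identity at $W$. By Lemma 5.1(b) both are identities. Hence $\Phi^Z$ is bijective at every nonempty $W$. At the empty typed set it is bijective whenever $R(\emptyset)$ is full, by Rem. 2.2, and therefore always, by Lemma 3.3. So $\Sigma\cong\Pi^Z$.

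*Sums.* Let $\Sigma$ preserve connected limits and surjections. For the terminal monad $1$ there is exactly one substitution between any two typed sets. So the sets $\Sigma(1)(V)$ are canonically identified with a single set $O$.

The maps $\Sigma(R)(V)\to O$ are invariant under substitutions and monad morphisms, so their fibres give a decomposition $\Sigma=\coprod_o\Sigma^o$. Each $\Sigma^o$ preserves surjections, connected limits and the terminal object. Hence it is exact.

The converse holds because sums of sets commute with connected limits and preserve surjections. An exact arity preserves the terminal object, so its set $O$ is a singleton.

*Uniqueness.* The set $O$ and the fibres $\Sigma^o$ are determined by $\Sigma$. Consider an isomorphism between products of elementary arities indexed by $I$ and $J$, at a nonempty $Z$. By Lemma 2.4 its $j$-th component is $m_i(u)$, where $j\mapsto i$ is a bijection with $t_i=t_j$, and $u:A_i\cdot Z+B_i\to A_j\cdot Z+B_j$ is bijective. By Lemma 5.2, $u$ is induced by maps $A_i\to A_j$ and $B_i\to B_j$. These are then bijective. ∎

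### 5.4 Proof of Theorem 4.7

Suppose that $\Sigma$ has the three properties. Morphisms out of free monads lift along surjections, so $\Sigma(-)(\emptyset)$ preserves surjections because $\Sigma$ is finitary. By locality, so does every $\Sigma(-)(V)$. Hence $\Sigma$ has the form of Thm. 4.6. For both directions, it now suffices to determine which arities of that form are local and which are finitary.

On $\Theta^{A,B}_t$, the map of Def. 4.5 is renaming along the projection $A\cdot V+B\to V+B$. This is bijective if $|A|=1$. Otherwise take $R=C$, as in Prop. 3.2, and let $V$ be one variable of type $t$. The map is then not surjective if $A=\emptyset$, and not injective if $|A|\geq2$. All the sets $C(W)_s$ are nonempty, so the failure persists in products. Thus $\Sigma$ is local exactly when every $A_i$ is a singleton.

The functor $\Sigma^o(-)(\emptyset)$ is represented by the free monad on symbols $m_i$, for $i\in I_o$, with inputs $B_i$. If all these alphabets are finite with finite inputs, then $\Sigma$ is finitary. Conversely, applying the definition to the generic element makes this free monad a retract of one on a finite alphabet with finite inputs. By Lemmas 2.5 and 2.4, $I_o$ and the $B_i$ are finite. ∎

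## 6 Arities with Side Conditions

Call an arity $\Sigma$ *continuous* if for each $V$ there is a monad $P_V$ with $\Sigma(-)(V)\cong\mathsf{Mon}(P_V,-)$. Equivalently, these functors preserve limits and satisfy the solution set condition. We write $\xi_V$ for the universal element.

For example, the terms $x\in R(V+\{*\})_t$ with $x[*:=x]=x$, where $*$ has type $t$, form a continuous arity. It is not exact, because idempotents need not lift to free monads. This example is typical.

**Theorem 6.1.** *A subarity of a product of elementary arities defined by a set of equations between meta-terms is continuous. Conversely, every continuous arity is isomorphic to such a subarity, after restricting both to full typed sets.*

For the first assertion, $P_V$ is the quotient of a free monad by the congruence that the equations generate. We prove the second. For the rest of this section, $X$, $Z$ and $W$ are full, and morphisms of arities are defined on full typed sets only.

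### 6.1 Adjoining a generic substitution

For generic $f:X\to Z$, let $R\langle f\rangle$ be the coproduct of the monads $R$ and $F(f)$. We use its known description [HPP]. Its algebras are the $R$-algebras $M$ equipped with a map $M^Z\to M^X$. The typed set $U=R\langle f\rangle(N)$ is the initial algebra of $M\mapsto R(M^Z\cdot X+N)$, with the bijective structure map
$$\kappa:R(U^Z\cdot X+N)\to U,\qquad w\mapsto w[(u,x):=f_x(u)].$$
In particular, $U$ is the union of a transfinite chain $U_\alpha$. Here $U_\alpha$ is the image of $R((U_{<\alpha})^Z\cdot X+N)$, and $U_{<\alpha}=\bigcup_{\beta<\alpha}U_\beta$.

Interpreting each $f_x$ as a variable gives a retraction $R\langle f\rangle\to R$. So if $U^Z$ is nonempty, then $R(N)$ is full.

**Lemma 6.2.** *(a) An injection $A\to U^Z$ induces an injection $R(A\cdot X+N)\to R(U^Z\cdot X+N)$.*

*(b) For every $R$, the map $x\mapsto x\triangleright f$ from $R(A\cdot X+B)$ to $R\langle f\rangle(A\cdot Z+B)$ is injective.*

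*Proof.* (a) Either $U^Z$ is empty or Rem. 2.2 applies.

(b) Put $N=A\cdot Z+B$. The map is renaming along $(a,x)\mapsto(\bar a,x)$ and $b\mapsto b$, followed by $\kappa$. If $A$ is empty, use (a). Otherwise $A\cdot X+B$ is full, and if the $\bar a\in U^Z$ are distinct then Rem. 2.2 applies.

If two of them coincide, then for each type two distinct variables are equal in $R(N)$. By substitution, $R(A\cdot X+B)$ then has at most one element of each type. ∎

### 6.2 Linear elements

By the Yoneda lemma, an element $w\in P_Z(A\cdot Z+B)_t$ is a natural family $\Sigma(R)(Z)\to\Theta^{A,B}_t(R)(Z)$. We call $w$ *linear* if this family is. Equivalently, $w(\xi_Z\triangleright g)=w\triangleright g$ for generic $g:Z\to Z$.

**Lemma 6.3.** *For a continuous arity $\Sigma$, each linear element $w$ extends uniquely to a morphism $\Sigma\to\Theta^{A,B}_t$.*

*Proof.* Put $P=P_X$, $N=A\cdot Z+B$ and $d=w(\xi_X\triangleright f)\in U=P\langle f\rangle(N)$. It suffices to find $w_X$ with $d=w_X\triangleright f$. The end of the proof of Lemma 5.3 then gives the morphism, and the proof of Lemma 5.1(b) gives uniqueness, with Lemma 6.2(b) used for cancellation.

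Let $M$ be a $P$-algebra, $\varphi:M^Z\to M^X$ a map, and $\nu:N\to M$ a valuation, with components $\nu_a\in M^Z$ and $\nu_B\in M^B$. Write $d(\varphi,\nu)$ for the value of $d$. Linearity gives $w(\xi_X\triangleright(f;g))=d\triangleright g$. Hence
$$d(\varphi\gamma,\nu)=d(\varphi,\gamma\nu)\qquad\text{for all }\gamma:M^Z\to M^Z,$$
where $\gamma\nu$ has components $\gamma(\nu_a)$ and $\nu_B$.

*Claim: $d(\varphi,\nu)$ depends only on $(\varphi(\nu_a))_{a\in A}$ and $\nu_B$.*

This is trivial if $|M^Z|\le1$. Otherwise embed $M$ diagonally in $M^{\mathbb N}$, with maps acting componentwise, so that we may assume $M^Z$ infinite. Given $\varphi$ and $\varphi'$, choose $\chi:M^Z\to M^X$ whose image contains both their images, and a section $s$ of $\chi$ over its image. Then
$$d(\varphi,\nu)=d(\chi s\varphi,\nu)=d(\chi,s\varphi\nu),$$
and likewise for $\varphi'$. The claim follows.

Now let $M=P(A\cdot X+B)$, and choose a map $i:Z\to X$. Put $\nu_a(z)=(a,iz)$, and let $\nu_B$ be the inclusion. Choose $\varphi$ with $\varphi(\nu_a)=\bar a\in M^X$ for all $a$. This is possible: $M^X$ is nonempty if $M^Z$ is, and $\nu_a=\nu_{a'}$ with $a\ne a'$ forces $|M^X|=1$. Put $w_X=d(\varphi,\nu)$.

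The map $J:M\to U$ given by $x\mapsto x\triangleright f$ is an injective morphism of $P$-algebras. So $\varphi$ extends along it to some $\varphi':U^Z\to U^X$, and $J(w_X)=d(\varphi',J\nu)$. We have $\varphi'(J\nu_a)=(f_x(\bar a))_x$. By the claim, $J(w_X)=d(f,\eta)=d$. ∎

From now on put $P=P_Z$ and $\xi=\xi_Z$, and let $f,g:Z\to Z$ be generic. Let $D:P\to P\langle g\rangle$ and $D_f:P\to P\langle f\rangle$ classify $\xi\triangleright g$ and $\xi\triangleright f$. The morphism $\varepsilon:P\langle g\rangle\to P$ given by $g:=\eta$ satisfies $\varepsilon D=\mathrm{id}$.

**Lemma 6.4.** *The monad $P$ is generated by its linear elements.*

*Proof.* Fix $N$, and put $U=P\langle g\rangle(N)$, $U'=P\langle f\rangle\langle g\rangle(N)$ and $E=D(P(N))\subseteq U$. Define morphisms $\delta,\delta':P\langle g\rangle\to P\langle f\rangle\langle g\rangle$ as follows:

* $\delta$ is $D_f$ on $P$ and fixes $g$;
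* $\delta'$ fixes $P$ and sends $g$ to $f;g$.

The module law gives $\delta D=\delta'D$. Setting $f:=\eta$ is a common retraction of $\delta$ and $\delta'$, so $\delta u_1=\delta'u$ implies $u_1=u$. Setting $g:=\eta$ in this equation, and renaming $f$ to $g$, gives $D\varepsilon u=u$. Thus $\delta'u\in\delta(U)$ exactly when $u\in E$, and in that case $\delta'u=\delta u$.

We prove by induction on $\alpha$ that every $p\in P(N)$ with $Dp\in U_\alpha$ is generated by linear elements. Write $Dp=\kappa(w)$, where $w$ comes from $P((U_{<\alpha})^Z\cdot Z+N)$. Under the bijection $P\langle f\rangle(U'^Z\cdot Z+N)\cong U'$, the equation $\delta Dp=\delta'Dp$ becomes
$$D_f(w)[\delta]=(w\triangleright f)[\delta'],\tag{2}$$
where $[\delta]$ renames $(u,z)$ to $(\delta u,z)$, and likewise for $\delta'$. Applying the morphism $P\langle f\rangle\to P$ given by $f:=\eta$, which does not change the names of variables, yields $w[\delta]=w[\delta']$.

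Let $\theta$ be a substitution which fixes $N$, sends $(\delta u,z)$ to $(u,z)$, and sends the other variables into $P(N)$. It exists, since $P(N)$ is full if there are other variables. Then $w=w[\delta][\theta]=w[\delta'][\theta]$. So $w$ comes from some $w_0\in P(A\cdot Z+N)$, where $A=(E\cap U_{<\alpha})^Z$.

On $A$, the maps $\delta$ and $\delta'$ coincide and are injective. By (2) and Lemma 6.2(a), $D_f(w_0)=w_0\triangleright f$, so $w_0$ is linear. Finally,
$$p=\varepsilon Dp=w_0[(u,z):=\varepsilon u(z)].$$
Since $D\varepsilon u(z)=u(z)\in U_{<\alpha}$ for $u\in A$, the induction hypothesis applies to each $\varepsilon u(z)$. ∎

### 6.3 Proof of Theorem 6.1

Since $P$ has only a set of submonads, some *set* of linear elements generates it. By Lemma 6.3 they define a morphism $\Phi:\Sigma\to\Pi$ into a product of elementary arities. At $Z$ it is induced by a surjection $F\to P$ from the free monad representing $\Pi(-)(Z)$. So $\Phi$ is injective at $Z$.

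Call an equation between meta-terms *valid* if it holds at $\Phi(\xi)$. Evaluated at $Z$, an equation is a pair of terms of $F$. As $F$ has only a set of congruences, some set of valid equations generates the same congruence as all of them. Let $L\subseteq\Pi$ be defined by this set. By uniqueness in Lemma 6.3, $\Phi$ takes values in $L$.

*The map $\Phi:\Sigma(R)(Z)\to L(R)(Z)$ is surjective.* Let $x\in L(R)(Z)$ be classified by $\chi:F\to R$. We must show that terms $y,y'\in F(N)$ with the same image $p\in P(N)$ satisfy $\chi y=\chi y'$. We use induction on the larger of their heights.

Let $K\subseteq P(N)$ consist of the images of the proper subterms of $y$ and $y'$. By induction, $\chi$ induces a map $\bar\chi:K\to R(N)$.

Translate $y$ into a meta-term $e$ over $(K^Z,N)$. A variable is left as it is. A term $m_i(u)$ becomes $m_i\langle\rho\rangle$ applied to the translations of the $u(b)$, where $\rho(a)(z)$ is the image of $u(a,z)$ in $K$. The element $w=e(\Phi\xi)$ is linear, and
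$$p=w[(u,z):=u(z)],\qquad \chi y=e(x)[(u,z):=\bar\chi u(z)].$$
Define $e'$ and $w'$ from $y'$ in the same way.

By linearity, $Dp=w[(u,z):=g_z(Du)]=\kappa(w[D])$, and likewise $Dp=\kappa(w'[D])$. Since $D$ is injective, Lemma 6.2(a) gives $w=w'$. So the equation $e=e'$ is valid. It therefore holds at $x$, and $\chi y=\chi y'$.

*Comparison.* For each full $Z$ we now have a morphism $\Phi^Z:\Sigma\to L^Z\subseteq\Pi^Z$, bijective at $Z$. Apply Lemma 6.3 to the continuous arity $L^Z$. It extends $\Phi^W_Z(\Phi^Z_Z)^{-1}$ to a morphism $\psi:L^Z\to\Pi^W$. By uniqueness, $\psi$ takes values in $L^W$ and satisfies $\psi\Phi^Z=\Phi^W$. Again by uniqueness, the morphism obtained by exchanging $Z$ and $W$ is inverse to $\psi$. Hence $\Phi^Z$ is bijective at every full $W$. ∎

## 7 Constructions on Monads

### 7.1 The transformer of a labelled category

Let $T'$ be a second nonempty set of types.

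**Definition 7.1.** A *labelled category* is a small category $\mathcal D$, with labels $t_p\in T$ and $t'_p\in T'$ for each object $p$, and a functor $B:\mathcal D^{\mathrm{op}}\to[T,\mathsf{Set}]$. For $a:p\to q$ we write $a\cdot a'$ for the composite with $a':q\to r$, and $a\cdot b\in B_p$ for the action on $b\in B_q$.

For a $T'$-typed set $X$, define the $T$-typed set
$$N_p(X)=\{(a,x)\mid a:p\to q,\ x\in X_{t'_q}\}+B_p,$$
in which $(a,x)$ has type $t_q$. An arrow $a:p\to q$ induces a map $a_*:N_q(X)\to N_p(X)$, by $(a',x)\mapsto(a\cdot a',x)$ and $b\mapsto a\cdot b$. For $R\in\mathsf{Mon}_T$ put
$$\Psi_{\mathcal D}(R)(X)_{t'}=\prod_{t'_p=t'}R(N_p(X))_{t_p}.$$
Writing $\triangleright$ for substitution in the new monad, set
$$\eta(x)_p=(1_p,x),\qquad(m\triangleright k)_p=m_p\bigl[(a:p\to q,\ x):=k(x)_q[a_*],\ b:=b\bigr].$$

The monad laws follow from those of $R$, from $(1_p)_*=\mathrm{id}$, and from $(a\cdot a')_*=a_*a'_*$. The resulting functor $\Psi_{\mathcal D}:\mathsf{Mon}_T\to\mathsf{Mon}_{T'}$ is exact.

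For example, let $\mathcal D$ have the objects $T=T'$, each labelled by itself, and exactly one arrow between any two. With $B$ constant at $V$, we obtain the derived monad $R^V$.

**Theorem 7.2.** *Every exact functor $\Psi:\mathsf{Mon}_T\to\mathsf{Mon}_{T'}$ is isomorphic to $\Psi_{\mathcal D}$ for a labelled category $\mathcal D$, which is unique up to isomorphism.*

No lifting morphism $R\to\Psi(R)$ is assumed.

**Corollary 7.3.** *The exact endofunctors of the category of monads with a rank on $\mathsf{Set}$ are, up to isomorphism, the transformers*
$$\Psi(R)(X)=\prod_{p\in\mathcal D}R\Bigl(\coprod_q\mathcal D(p,q)\times X+B_p\Bigr),$$
*where $\mathcal D$ is a small category and $B$ is a presheaf on it.*

This is the case $T=T'=1$. With $B$ empty, discrete categories give the reader transformer, monoids give the writer transformer, and categories with exactly one arrow between any two objects give the state transformer. The terminal category with arbitrary $B$ gives exceptions.

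### 7.2 Recovering the category

Let $\Psi$ be exact, and let $Z$ be a $T'$-typed set with at least two elements of each type. Let $G$ be the disjoint union of alphabets representing the functors $\Psi(-)(Z)_{t'}$, and let $t'_p$ record the summand of $p$. We take the input sets $N_p$ to be disjoint.

The unit is natural in $R$, so it comes from the identity monad. Thus for $z$ of type $t'_p$, the coordinate $\eta(z)_p$ is a variable $\iota(z,p)\in N_p$, of type $t_p$.

Let $m$ be a generic element of $\Psi(-)(Z)_{t'_p}$, with symbols $m_q$. Let $k$ and $l$ be generic families $Z\to\Psi(-)(Z)$, with symbols $k_{z,q}$ and $l_{z,q}$. An *$m$-term* is a term whose root is a symbol of $m$, and similarly for $k$ and $l$.

*The shape of substitution.* Choose a permutation $\pi$ of $Z$ without fixed points. We have $(m\triangleright\pi)\triangleright k=m\triangleright k\pi$. If $(m\triangleright k)_p$ had root $k_{z,q}$, the two sides would have roots $k_{z,q}$ and $k_{\pi z,q}$, which is impossible. The law $m\triangleright\eta=m$ now gives
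$$(m\triangleright k)_p=m_p(u_j)_{j\in N_p},$$
where each $u_j$ is $j$ or a $k$-term. Let $B_p$ consist of the indices of the first kind, and $L_p$ of the others. For $j\in L_p$ write
$$u_j=k_{z_j,c_j}(e_{j,i})_{i\in N_{c_j}}.$$

For $j=\iota(z,p)$, the law $\eta(z)\triangleright k=k(z)$ gives
$$j\in L_p,\qquad z_j=z,\qquad c_j=p,\qquad e_{j,i}\{m:=\eta(z)\}=i.\tag{3}$$

*Associativity.* Put $n=m\triangleright k$ and $h=k;l$. The coordinates of $n$ are $m$-terms, and those of $h$ are $k$-terms. For a term $e$ in the symbols of $m$ and $k$, let $e(m',k')$ be the result of replacing them by the coordinates of $m'$ and $k'$.

Compare $(n\triangleright l)_p$ with $(m\triangleright h)_p$, at the child $i$ of the child $j\in L_p$. This gives
$$e_{j,i}\bigl[j':=u_{j'}(n,l)\bigr]=u_i(k(z_j),l)\bigl[i'':=e_{j,i''}(m,h)\bigr].\tag{4}$$
If $i\in L_{c_j}$, the right side has root $l_{z_i,c_i}$. Since $e_{j,i}$ contains no $l$, it is a variable $j\cdot i\in L_p$, with $z_{j\cdot i}=z_i$ and $c_{j\cdot i}=c_i$. Comparing children gives
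$$e_{j\cdot i,\,i'}(n,l)=e_{i,i'}(k(z_j),l)\bigl[i'':=e_{j,i''}(m,h)\bigr].\tag{5}$$

*All the terms $e_{j,i}$ are variables.* First let $i\in L_p$, and take $j=\iota(z,p)$ for some $z$. Then $j\cdot i=i$ by (3). If $e_{i,i'}$ were an $m$-term, (5) would equate an $m$-term with a $k$-term. So none of the terms $e$ is an $m$-term. By (3), it follows that $e_{\iota(z,p),i'}=i'$ for all $i'$.

Next let $j\in L_p$, and take $i=\iota(z_j,c_j)$. The law $m\triangleright\eta=m$ gives $j\cdot i=j$. So (5) reads $e_{j,i'}(n,l)=e_{j,i'}(m,h)$. If $e_{j,i'}$ were a $k$-term, this would equate an $l$-term with a $k$-term. Hence it is a variable.

We may now write $e_{j,i}=j\cdot i$ for all $i\in N_{c_j}$. By (4), $j\cdot i\in B_p$ when $i\in B_{c_j}$. By (5) and the above,
$$(j\cdot i)\cdot i'=j\cdot(i\cdot i'),\qquad\iota(z,p)\cdot i=i,\qquad j\cdot\iota(z_j,c_j)=j.\tag{6}$$

*The category.* Choose one element of $Z$ of each type, and denote each of them by $o$. Let $\mathcal D$ have the objects $G$. Its arrows $p\to q$ are the $a\in L_p$ with $c_a=q$ and $z_a=o$. By (6) this is a category, with composition $\cdot$ and identities $\iota(o,p)$, and $B$ is a presheaf on it.

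By (6) again, $(a:p\to q,\ z)\mapsto a\cdot\iota(z,q)$ is a type-preserving bijection onto $L_p$, with inverse $j\mapsto(j\cdot\iota(o,c_j),z_j)$. It identifies $N_p$ with $N_p(Z)$. Under this identification, $\iota(z,p)=(1_p,z)$ and $u_{(a,z)}=k_{z,q}(a_*)$.

We have obtained a natural bijection $\Psi(R)(Z)\cong\Psi_{\mathcal D}(R)(Z)$ which preserves the unit and substitutions from $Z$ to $Z$.

### 7.3 Extension & Uniqueness

**Lemma 7.4.** *Let $\Psi$ be exact, $\mathcal D$ a labelled category and $Z$ full. A natural bijection $\theta:\Psi(R)(Z)\to\Psi_{\mathcal D}(R)(Z)$ which preserves the unit and substitutions from $Z$ to $Z$ extends uniquely to a natural monad morphism $\Psi(R)\to\Psi_{\mathcal D}(R)$.*

*Proof.* Identify the two sides along $\theta$. Let $X$ be arbitrary. Take generic $m\in\Psi(-)(X)_{t'_p}$, generic $k:X\to\Psi(-)(Z)$ and generic $l:Z\to\Psi(-)(Z)$. Put $d=(m\triangleright k)_p$.

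Associativity reads $d^\sharp=d^\flat$. Here $\sharp$ substitutes $l_{z,q}(a_*)$ for each variable $(a:p\to q,\ z)$. The operation $\flat$ fixes variables, commutes with the symbols of $m$, and sends $k_{x,q}(v)$ to $k_{x,q}(v')$, where
$$v'(a':q\to r,\ z)=l_{z,r}(v^\flat a'_*),\qquad v'(b)=v(b)^\flat .$$

Descend from the root of $d$ through the symbols of $m$. Each subterm $y$ reached satisfies $y^\sharp=y^\flat$. If $y$ is a variable, it lies in $B_p$. If $y=k_{x,q}(v)$, choose $z$ of type $t'_q$. Then $v(1_q,z)^\sharp=l_{z,q}(v^\flat)$. So $v(1_q,z)$ is a variable $(a,z)$ with $a:p\to q$, and $v^\flat=a_*$. Hence $v=a_*$.

This shows that $m\triangleright k=w\triangleright k$ for an element $w$ of $\Psi_{\mathcal D}(-)(X)$ in the symbols of $m$. By the Yoneda lemma, $w$ defines a natural map $\theta_X$ with $m\triangleright k=\theta_X(m)\triangleright k$ for all $m$ and $k$. Taking $k=\eta$ gives $\theta_Z=\theta$.

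The terms $k_{x,q}(a_*)$ are pairwise distinct, since $a_*(1_q,z)=(a,z)$. So over a free monad, a generic family with values at $Z$ can be cancelled in $\Psi_{\mathcal D}$. This gives uniqueness.

It also gives the laws of a monad morphism. For generic $k:X\to\Psi(-)(Y)$ and $l:Y\to\Psi(-)(Z)$, cancel $l$ in
$$\theta_Y(m\triangleright k)\triangleright l=\theta_X(m)\triangleright(k;l)=(\theta_X(m)\triangleright\theta_Yk)\triangleright l$$
and in $\theta_Y(\eta y)\triangleright l=l(y)=\eta y\triangleright l$. ∎

*Proof of Theorem 7.2.* For each $Z$ as in Sec. 7.2 we obtain a labelled category $\mathcal D_Z$ and a morphism $\theta^Z:\Psi\to\Psi_{\mathcal D_Z}$, bijective at $Z$.

Let $Z\subseteq W$. Then $\theta^W$ is bijective at the retract $Z$ of $W$. By Lemma 7.4, the bijection $\theta^W_Z(\theta^Z_Z)^{-1}$ and its inverse extend to mutually inverse morphisms, and the first extension $\psi$ satisfies $\psi\theta^Z=\theta^W$. So $\theta^Z$ is bijective at $W$.

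Every $X$ is contained in such a $W$. If $R(\emptyset)$ is full, then $\Psi(R)(X)$ is full by Prop. 3.2, so $\theta^Z$ is bijective at $X$ by Rem. 2.2. By Lemma 3.3, $\theta^Z$ is an isomorphism.

For uniqueness, Lemma 2.4 shows that $\Psi$ determines the alphabet $G$ of Sec. 7.2 up to renaming. The labelled category was read off from the unit and substitution in these coordinates. Applied to $\Psi_{\mathcal D}$, this procedure returns $\mathcal D$. ∎

## 8 Conclusions & Future Work

For monads with a rank, the concrete signatures of [AZ] are determined by three abstract properties. If locality and finiteness are replaced by preservation of surjections, the only new features are infinite arities and a varying number of copies of the context. The same method shows that an exact construction on monads amounts to a labelled category.

Some questions remain open. Theorem 6.1 says nothing about contexts in which some type has no variable. We have not classified the transformers which preserve limits but not surjections. Arities which do not preserve connected limits, such as unordered pairs or explicit flattening $R\mapsto R\circ R$, lie outside our results.

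Finally, the proofs have not been machine-checked, and they use choice. A constructive version for finite alphabets would be a natural addition to the existing libraries on initial semantics.
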